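# Approximation Limits for Rank-Constrained Video Reconstruction with Temporal Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientific videos can be reconstructed by fitting a low-rank matrix to each frame and penalizing the differences between adjacent frames. The VISTA algorithm does this and is guaranteed to approach stationarity. We ask how close to the global minimum any efficient algorithm can get when the operating rank is part of the input. For fully observed videos with $T\ge2$ frames and normalized smoothing weight $\lambda>0$, the best polynomial-time approximation ratio is
$$1+\Theta\big(\min\{\lambda,\ 1,\ T^2/\lambda\}\big),$$
assuming $\mathrm P\ne\mathrm{NP}$. The constants are absolute, and the lower bound holds for every fixed $T$ and every fixed rational choice of the weights. Thus any positive amount of smoothing between two frames rules out an approximation scheme, although a single frame is fitted exactly by one singular value decomposition. When the number of frames may grow, minimization for $n\times n$ frames is NP-hard both at rank $1$ and at rank $n-1$, whereas rank $n$ gives a convex problem. For fixed rank and fixed weights, fully observed videos admit a polynomial-time approximation scheme.

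## 1 Introduction

### 1.1 Introduction to VISTA

Maps of the total electron content of the ionosphere are recorded every few minutes, and neighboring maps are similar. Sun, Hua, Ren, Zou, Sun and Chen [19] exploit this in their reconstruction method VISTA. It extends softImpute-ALS [8] by a temporal smoothing penalty and a penalty toward an auxiliary video. They prove that their algorithm decreases the objective, that its smallest decrease in $K$ iterations is $O(1/K)$, and they state that its limit points are stationary. They give no guarantee relative to the global minimum.

The algorithm takes an operating rank $r$ as input. The experiments in [19] use the largest possible rank, where the objective is equivalent to a convex one. The authors offer smaller ranks as a modelling option, and their conclusion proposes combining the two penalties with non-convex low-rank models. This paper determines, up to absolute constants, which global guarantees are possible in that setting when no pixel is missing.

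### 1.2 Rank-Constrained Reconstruction Problem

A video is a sequence $M=(M_1,\dots,M_T)$ of $m\times n$ matrices. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product of matrices or videos. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Let $L$ be the Laplacian of the time axis, so that $\langle M,LM\rangle=\sum_{t\ge2}\|M_t-M_{t-1}\|^2$.

Given data $X$, observed sets $\Omega_t$ and an auxiliary video $Y$, VISTA minimizes
$$F=\frac12\sum_t\|\mathrm P_{\Omega_t}(X_t-M_t)\|^2+\frac{\lambda_1}2\sum_t(\|A_t\|^2+\|B_t\|^2)+\frac{\lambda_2}2\langle M,LM\rangle+\frac{\lambda_3}2\|Y-M\|^2. \tag{1}$$
Here $M_t=A_tB_t^\top$, the factors have $r$ columns, and $\mathrm P_{\Omega_t}$ sets unobserved entries to zero. Throughout, $\lambda_1,\lambda_3\ge0$ and $\lambda_2>0$ are fixed rationals, and
$$\lambda=\frac{\lambda_2}{1+\lambda_3},\qquad \rho=\min\{\lambda,\ 1,\ T^2/\lambda\}.$$

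An algorithm *achieves ratio $\alpha$* if, given rational data, $r$ and an integer $b$, it returns factors with $F\le\alpha\min F+2^{-b}$ in time polynomial in $b$ and the input length.

We study fully observed videos. Without the temporal penalty, this case is solved exactly by one singular value decomposition (SVD) per frame. Any hardness is therefore caused by the smoothing. Lower bounds for this case also apply to algorithms that accept arbitrary observed sets.

### 1.3 Literature Review on the Hardness of Low-Rank Fitting

Missing entries are a known source of hardness. Peeters [16] showed that exact rank-three completion is NP-hard. Hardt, Meka, Raghavendra and Weitz [6] and Chawin and Haviv [3] proved hardness for versions that relax both the rank and the fit. The closest result to ours is by Gillis and Glineur [4], who showed that rank-one approximation with entrywise weights or missing data is NP-hard to inverse-polynomial accuracy.

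These reductions place the combinatorial instance in the pattern of weights or observations. No such pattern is available here. The quadratic part of our loss is fixed in advance, and it is invariant under a common orthogonal change of row and column bases.

Wang, Olsen, Conn and Lozano [20] also combine low rank with squared temporal differences, and pass to a convex relaxation. McRae and Zhang [14] give sharp conditions under which factored nuclear-norm regression has no spurious second-order critical points. Such results concern particular relaxations or local methods, whereas our lower bounds concern all polynomial-time algorithms. Among orthogonally invariant problems, finding the matrix nearest to a given one in the orthogonal similarity class of another was recently shown to be strongly NP-hard [21]. Our Lemma 3.2 treats a different problem of this kind and provides a gap that does not shrink with the dimension. We know of no earlier hardness result for (1) on fully observed videos.

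Several ideas in the proofs are borrowed. Obtaining a hard objective as the second-order term of a degenerate problem is the idea of perturbation gadgets [10]. Packing several matrices into one under orthogonal similarity is a classical device; see [18]. We use expanders to control approximate commutants, as in the construction of quantum expanders [7]. On the algorithmic side, we use short paths among matrices of bounded rank [11] and the shifting technique of [9].

## 2 Methodology

We first reduce (1) to a problem about the frames. Section 2.2 gives an approximation algorithm, and Section 2.3 states its guarantee and the lower bounds.

### 2.1 Reformulation of the Objective

If $\operatorname{rank}M_t\le r$, the minimum of $\frac12(\|A_t\|^2+\|B_t\|^2)$ over its factorizations is $\|M_t\|_*$, and an SVD attains it [8, 17]. Put
$$Z=\frac{X+\lambda_3Y}{1+\lambda_3},\qquad \beta=\frac{2\lambda_1}{1+\lambda_3}.$$
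For a fully observed video and such balanced factors,
$$\frac{2F}{1+\lambda_3}=G(M)+\frac{\lambda_3\|X-Y\|^2}{(1+\lambda_3)^2},\qquad G(M)=\|Z-M\|^2+\beta\sum_t\|M_t\|_*+\lambda\langle M,LM\rangle. \tag{2}$$
Let $G_r^*$ be the minimum of $G$ over videos whose frames have rank at most $r$. A ratio achieved for $G$ is also achieved for $F$. The two problems are equivalent when $X=Y$.

Define the smoothed video $\tilde Z=(I+\lambda L)^{-1}Z$. Completing the square gives
$$G(M)=g_0+\langle M-\tilde Z,(I+\lambda L)(M-\tilde Z)\rangle+\beta\sum_t\|M_t\|_*, \tag{3}$$
where $g_0=\langle Z,Z-\tilde Z\rangle\ge0$.

### 2.2 Description of the Algorithm

Let $\mathcal S(W)$ keep the $r$ leading singular values of a matrix $W$ and replace each such value $\sigma$ by $(\sigma-\beta/2)_+$. It minimizes $\|W-N\|^2+\beta\|N\|_*$ subject to $\operatorname{rank}N\le r$ [8]. For an interval $I$ of frames, let
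$$N_I=\mathcal S\Big(\frac1{|I|}\sum_{t\in I}Z_t\Big).$$
This is the best constant fit on $I$.

**Algorithm 1.** Compute the following candidates, and return balanced factors of the one with the smallest value of $G$.

- **(a) Smooth, then truncate.** Set $M_t=\mathcal S(\tilde Z_t)$.
- **(b) Fit one frame.** Set $M_t=N_{\{1,\dots,T\}}$ for all $t$.
- **(c) Interpolate, if $1\le\lambda\le T^2$.** Let $h=\lceil\sqrt\lambda\rceil$, and partition time into consecutive intervals $I_1,\dots,I_q$ with lengths in $[h,2h)$. Let $\Pi_j$ project onto the column space of $N_{I_j}$. For $j<q$, follow the polygonal path
$$N_{I_j}\ \to\ \Pi_jN_{I_{j+1}}\ \to\ N_{I_{j+1}}$$
at constant speed, from the first frame of $I_j$ to the first frame of $I_{j+1}$. Stay constant on $I_q$.

In (c), the first segment stays within one column space and the second within one row space. All frames therefore have rank at most $r$.

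### 2.3 Theoretical Properties and Lower Bounds

**Theorem 2.1.** *On fully observed videos, for every operating rank, Algorithm 1 achieves ratio*
$$1+\min\{4\lambda,\ 755,\ T^2/(2\lambda)\}\le1+755\rho.$$

The proof is in Section A.1. Our main result shows that no efficient algorithm improves the order of this excess.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Fix $T\ge2$ and rational weights $\lambda_1,\lambda_3\ge0$, $\lambda_2>0$. It is NP-hard to achieve ratio $1+c\rho$ on fully observed videos with $n\times n$ frames, $X=Y$ and $r=n/2$. This remains true if the output factors may have up to $(1+c\rho)r$ columns and are compared with the rank-$r$ minimum.*

The proof is in Section A.4. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time change of initialization, majorization or update order can turn the stationarity guarantee of [19] into an arbitrarily accurate global guarantee for all operating ranks.

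The two theorems identify three regimes. Under weak smoothing, the unavoidable excess grows linearly in $\lambda$. It is of constant order for $1\le\lambda\le T^2$. Once the smoothing length $\sqrt\lambda$ exceeds the duration of the video, it decays like $T^2/\lambda$.

The next result shows that long videos are hard even at the two extreme non-convex ranks.

**Theorem 2.3.** *Fix rational weights $\lambda_1,\lambda_3\ge0$, $\lambda_2>0$. Consider fully observed videos with $n\times n$ frames and $X=Y$, where $T\le n^2+1$ is part of the input. Achieving ratio $1+n^{-44}$ is NP-hard for $r=1$, and also for $r=n-1$.*

The proof is in Section A.5. Lowering the default rank of [19] by one thus changes a convex problem into an NP-hard one. In both hardness theorems the data can be taken to be integers of polynomial magnitude.

Finally, the growing rank in Theorem 2.2 and the growing duration in Theorem 2.3 at $r=1$ are both necessary, unless $\mathrm P=\mathrm{NP}$.

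**Theorem 2.4.** *Fix $r$ and the weights. On fully observed videos, ratio $1+\varepsilon$ is achievable for every fixed $\varepsilon>0$. If $T$ is also fixed, ratio $1$ is achievable.*

The proof is in Section A.6.

## 3 Design of the Hard Videos

From here on, $O(\cdot)$ and $\lesssim$ hide absolute constants unless stated otherwise. The letter $P$ denotes an orthogonal projection on $\mathbb R^n$, and $Q=I-P$.

### 3.1 A Brief Note on Temporal Frequencies

On $\ell\ge2$ frames, the nonconstant eigenvectors of $L$ and their eigenvalues are
$$\varphi_j(t)=\sqrt2\cos\frac{\pi j(t-\frac12)}{\ell},\qquad \mu_j=4\sin^2\frac{\pi j}{2\ell},\qquad 1\le j<\ell.$$
They satisfy $\sum_t\varphi_j(t)=0$ and $\sum_t\varphi_i(t)\varphi_j(t)=\ell\,\mathbf 1_{\{i=j\}}$. We also use $4/\ell^2\le\mu_1\le\pi^2/\ell^2$ and $\mu_j\le j^2\mu_1$.

### 3.2 Description of the Construction

If $\beta=0$ and every data frame is the identity, then every constant video equal to a rank-$r$ projection is optimal. We perturb the data so that choosing among these projections becomes hard.

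Let $1\le J<\ell$, and put
$$\nu_j=\lambda\mu_j,\qquad \theta_j=\frac{\nu_j}{1+\nu_j},\qquad \nu=\nu_J.$$
Choose $n\times n$ matrices $K_1,\dots,K_J,\Theta$ and a number $\delta$ such that
$$\sum_j\|K_j\|_{\rm op}\le\delta\le\frac1{1+\nu},\qquad \|\Theta\|_{\rm op}\le2\nu\delta^2.$$
Define
$$C_t=\sum_j\varphi_j(t)K_j,\qquad R_t=\exp(C_t-C_t^\top),\qquad Z_t=R_t+\lambda(LC)_t-\tfrac12\Theta. \tag{4}$$
Each $R_t$ is orthogonal. Set
$$e_t(M_t)=\|M_t-R_t\|^2-(n-r)+\langle\Theta,M_t\rangle,$$
$$\mathcal E(M)=\sum_te_t(M_t)+\lambda\langle M-C,L(M-C)\rangle.$$
For $\beta=0$, expanding the squares gives
$$G(M)=\mathcal E(M)-\ell r+g,\qquad g=\|Z\|^2-\lambda\langle C,LC\rangle. \tag{5}$$

The minimum of $\mathcal E$ is governed by the following function of a single projection:
$$\Psi(P)=\sum_j\big(\theta_j\|PK_jP\|^2+\nu_j\|QK_jQ\|^2\big)+\langle\Theta,P\rangle.$$
Note that $|\Psi(P)|\lesssim\nu\delta^2n$.

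**Lemma 3.1.** *For every $r\le n$,*
$$\frac1\ell\min_{\operatorname{rank}M_t\le r}\mathcal E(M)=\min_{\operatorname{rank}P=r}\Psi(P)+O\big(J^2\nu(1+\nu)\delta^3n\big).$$
*Every matrix $M_t$ of rank at most $r$ satisfies $e_t(M_t)\ge-O(\nu\delta^2n)$. The upper bound in the display is met by a feasible video with $e_t(M_t)\le O(\nu\delta^2n)$ for all $t$.*

The proof is in Section A.2. The error is linear in $n$ and explicit in $\nu$, which allows one reduction to cover all three regimes.

We choose $\Theta$ to move weight between the two terms of $\Psi$. This uses the identity, obtained by expanding $Q=I-P$,
$$\langle K^\top K+KK^\top,P\rangle=\|PKP\|^2-\|QKQ\|^2+\|K\|^2. \tag{6}$$

Two frames have only one nonconstant frequency, so the whole instance must fit into one matrix $K$. Define
$$\psi_K(P)=\|PKP\|^2+\|QKQ\|^2.$$
Minimizing $\psi_K$ means making $K$ as nearly block off-diagonal as possible by an orthogonal change of basis.

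**Lemma 3.2.** *There is an absolute $\gamma>0$ for which the following is NP-hard. Given a rational $n\times n$ matrix $K$ with $n$ even and $\|K\|_{\rm op}\le1$, and a rational $a$, distinguish between:*

- *YES: $\psi_K(P)\le a$ for some projection $P$ of rank $n/2$;*
- *NO: $\psi_K(P)\ge a+\gamma n$ for every projection $P$, of any rank.*

The proof is in Section A.3.

## 4 Conclusion

On fully observed videos, temporal smoothing alone makes rank-constrained VISTA hard to approximate. Assuming $\mathrm P\ne\mathrm{NP}$, the optimal excess is of order $\min\{\lambda,1,T^2/\lambda\}$, and an SVD-based algorithm attains this order.

The upper bound extends to missing pixels when $\lambda_3>0$. Filling them with the corresponding entries of $Y$ gives a fully observed objective between $F$ and $(1+1/\lambda_3)F$. Algorithm 1 then achieves ratio $(1+1/\lambda_3)(1+755\rho)$.

These results are worst-case statements about the objective value. They do not imply that ionospheric data are hard, and the lower bounds do not apply at the convex rank $r=\min(m,n)$. We have not optimized the constants, and the constant $c$ from our proof is very small. Determining the exact ratio for two frames is a natural next question.

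## Supplement: Proofs of the Theoretical Results

### A.1 Proof of Theorem 2.1

Let $M^*$ be optimal and write $G^*=G_r^*$. The estimates below use only the objective values attained by $\mathcal S$, so sufficiently precise SVDs cost only the permitted additive error.

*Candidate (a).* This candidate minimizes $\|M-\tilde Z\|^2+\beta\sum_t\|M_t\|_*$. Since $I\preceq I+\lambda L\preceq(1+4\lambda)I$, equation (3) gives ratio $1+4\lambda$.

*Candidate (b).* For an interval $I$ of length $k$, let $G_I$ collect the terms of $G$ that involve only frames in $I$. The bound $\mu_1\ge4/k^2$ gives
$$\frac1k\sum_{s,t\in I}\|M_t^*-M_s^*\|^2\le\frac{k^2}2\sum_{t-1,t\in I}\|M_t^*-M_{t-1}^*\|^2.$$
With $\eta=k^2/(2\lambda)$, we also have
$$\|Z_t-M_s^*\|^2\le(1+\eta)\|Z_t-M_t^*\|^2+(1+1/\eta)\|M_t^*-M_s^*\|^2.$$
Compare the constant video $N_I$ with each constant video $M_s^*$, and average over $s\in I$. This yields
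$$G_I(N_I)\le\Big(1+\frac{k^2}{2\lambda}\Big)G_I(M^*). \tag{7}$$
Taking $k=T$ proves the bound for (b).

*Candidate (c).* Let $N$ be the video equal to $N_{I_j}$ on $I_j$. Since $|I_j|<2h\le4\sqrt\lambda$, inequality (7) gives
$$\|Z-N\|^2+\beta\sum_t\|N_t\|_*\le9G^*.$$
In particular, $\|N-M^*\|\le4\sqrt{G^*}$. Also,
$$\sum_t\|M_{t+h}^*-M_t^*\|^2\le h^2\langle M^*,LM^*\rangle\le4G^*.$$

Put $d_j=\|N_{I_{j+1}}-N_{I_j}\|$. If $t$ is one of the last $h$ frames of $I_j$, then $t+h\in I_{j+1}$. The triangle inequality therefore gives
$$h\sum_jd_j^2\le(4+2+4)^2G^*=100G^*.$$

The two segments of the $j$th path are orthogonal, so the path has length at most $\sqrt2d_j$. The candidate $M$ thus satisfies
$$\|M-N\|^2\le4h\sum_jd_j^2\le400G^*,\qquad \lambda\langle M,LM\rangle\le\frac{2\lambda}h\sum_jd_j^2\le200G^*.$$
By convexity, the nuclear norm along each path is at most the larger of its endpoint values. Adjacent intervals have lengths within a factor of two, so $\beta\sum_t\|M_t\|_*\le27G^*$. Altogether,
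$$G(M)\le\big((3+20)^2+200+27\big)G^*=756G^*.$$
Outside the range $1\le\lambda\le T^2$, candidate (a) or (b) already has a smaller ratio. ∎

### A.2 Proof of Lemma 3.1

**A framewise identity.** If $\operatorname{rank}M_t\le r$, choose a rank-$r$ projection $P_t$ with $M_t=M_tP_t$. Put $E_t=M_t-R_tP_t$. Then $E_t=E_tP_t$, and orthogonality gives
$$\|M_t-R_t\|^2=n-r+\|E_t\|^2.$$
We have $|\langle\Theta,R_tP_t\rangle|\le2\nu\delta^2n$. Since $\nu\delta^2\le1$, we also have $\|\Theta\|^2\le4\nu\delta^2n$. Hence
$$e_t(M_t)=\|E_t\|^2+\langle\Theta,M_t\rangle\ge\tfrac12\|E_t\|^2-O(\nu\delta^2n). \tag{8}$$

**Upper bound.** Fix a projection $P$ of rank $r$. Define
$$H_t=QC_t^\top P-PC_tQ,\qquad V_t=\sum_j\varphi_j(t)\theta_jPK_j^\top P,$$
$$M_t=R_te^{H_t}(P+V_t)e^{-H_t}.$$
The matrix $H_t$ is skew-symmetric, so $\operatorname{rank}M_t\le r$ and $\|M_t-R_t\|^2=n-r+\|V_t\|^2$. Since $\theta_j^2\le\nu$ and $\|M_t\|_{\rm op}\lesssim1$, it follows that $e_t(M_t)\lesssim\nu\delta^2n$.

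Expand the exponentials. The first-order part of $M_t$ is
$$(C_t-C_t^\top)P+H_tP-PH_t+V_t=C_t-QC_tQ-PC_t^\top P+V_t.$$
Thus $M_t-C_t=P+N_t^\circ+\zeta_t$, where
$$N_t^\circ=-\sum_j\varphi_j(t)\big[(1-\theta_j)PK_j^\top P+QK_jQ\big].$$

The remainder $\zeta_t$ is a power series in $C_t-C_t^\top$, $H_t$ and $V_t$ with no terms of degree below two. It is majorized by the scalar series $e^xe^{2y}(1+z)$, and all three arguments have operator norm $O(\delta)$. Termwise estimates give
$$\|\zeta_t-\zeta_{t-1}\|_{\rm op}\lesssim\delta\sum_j|\varphi_j(t)-\varphi_j(t-1)|\,\|K_j\|_{\rm op}.$$
By Minkowski's inequality,
$$\lambda\langle\zeta,L\zeta\rangle\lesssim\nu\delta^4\ell n,\qquad \lambda\langle N^\circ,LN^\circ\rangle\lesssim\nu\delta^2\ell n.$$
Omitting $\zeta$ therefore changes the smoothing term of $\mathcal E$ by $O(\nu\delta^3\ell n)$. Also, $|\langle\Theta,M_t-P\rangle|\lesssim\nu\delta^3n$.

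Finally, $\theta_j^2+\nu_j(1-\theta_j)^2=\theta_j$, so
$$\|V\|^2+\lambda\langle N^\circ,LN^\circ\rangle+\ell\langle\Theta,P\rangle=\ell\Psi(P).$$
This proves $\mathcal E(M)\le\ell\Psi(P)+O(\nu\delta^3\ell n)$.

**Lower bound, step 1: a minimizer stays near one projection.** Now let $M$ be a minimizer, with $P_t$ and $E_t$ as in (8), and put $N=M-C$. The upper bound and (8) imply
$$\|E\|^2+\lambda\langle N,LN\rangle\lesssim\nu\delta^2\ell n.$$
If $\bar N$ is the time average of $N$, then
$$\sum_t\|N_t-\bar N\|^2\lesssim\frac{\nu}{\nu_1}\delta^2\ell n\le J^2\delta^2\ell n.$$
Put $\xi=J^2(1+\nu)\delta^2\ell n$. The identity $P_t=N_t+C_t-E_t-(R_t-I)P_t$ shows that $\sum_t\|P_t-\bar N\|^2\lesssim\xi$.

Let $P$ be whichever $P_t$ is closest to $\bar N$, and set $D_t=P_t-P$. Then
$$\|D\|^2+\|E\|^2+\sum_t\|M_t-P\|^2\lesssim\xi. \tag{9}$$

**Step 2: the nonlinear terms are small in nuclear norm.** Write
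$$M_t=P+D_t+(C_t-C_t^\top)P+E_t+\omega_t,$$
where
$$\omega_t=(R_t-I)D_t+(R_t-I-C_t+C_t^\top)P.$$
We have $\|\omega_t\|_*\lesssim\delta\sqrt n\|D_t\|+\delta^2n\lesssim\|D_t\|^2+\delta^2n$.

Since $P$ and $P_t$ are projections and $E_t=E_tP_t$,
$$PD_tP=-PD_t^2P,\qquad QD_tQ=QD_t^2Q,\qquad E_tQ=E_tD_tQ.$$
Each of these matrices has nuclear norm at most $\|D_t\|^2+\|E_t\|^2$. By (9), it follows that
$$PN_tP=P+PE_tP-PC_t^\top P+\epsilon_t,\qquad QN_tQ=-QC_tQ+\epsilon_t', \tag{10}$$
with $\sum_t(\|\epsilon_t\|_*+\|\epsilon_t'\|_*)\lesssim\xi$.

**Step 3: estimate each frequency.** For a video $W$, write $\hat W_j=\ell^{-1}\sum_t\varphi_j(t)W_t$. Then
$$\|E\|^2+\lambda\langle N,LN\rangle\ge\ell\sum_{j\le J}\big(\|\hat E_j\|^2+\nu_j\|\hat N_j\|^2\big).$$
Equation (10) gives
$$P\hat N_jP=P\hat E_jP-(PK_j^\top P-\hat\epsilon_j),\qquad Q\hat N_jQ=-(QK_jQ-\hat\epsilon_j').$$
Both error matrices have nuclear norm $O(\xi/\ell)$.

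For any matrices $U,W,\epsilon$,
$$\|U\|^2+\nu_j\|U-W\|^2\ge\theta_j\|W\|^2,\qquad \|W-\epsilon\|^2\ge\|W\|^2-2\|W\|_{\rm op}\|\epsilon\|_*.$$
Applying these inequalities to the two diagonal blocks yields
$$\|\hat E_j\|^2+\nu_j\|\hat N_j\|^2\ge\theta_j\|PK_jP\|^2+\nu_j\|QK_jQ\|^2-O\big(\nu\|K_j\|_{\rm op}\,\xi/\ell\big).$$
By (9), we also have
$$\sum_t|\langle\Theta,M_t-P\rangle|\lesssim\nu\delta^2\sqrt{\ell n\xi}\le\nu\delta\xi.$$
Summing gives $\mathcal E(M)\ge\ell\Psi(P)-O(\nu\delta\xi)$, as required. ∎

### A.3 Proof of Lemma 3.2

We use two known results.

1. **Bounded-degree Max-Cut** [1, 2]. There is $\gamma_0>0$ for which the following is NP-hard. Given a graph of maximum degree three on $k$ vertices and a number $u$, distinguish whether some bipartition leaves at most $u$ edges uncut, or every bipartition leaves at least $u+\gamma_0k$ uncut.

2. **Selberg's expanders** [13, Section 4.4]. For primes $p$, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ have a uniform spectral gap. Equivalently, in every orthogonal representation, a vector $z$ and its group average $\bar z$ satisfy
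$$\|z-\bar z\|\lesssim\|g_1z-z\|+\|g_2z-z\|. \tag{11}$$

**Construction.** Let $\Gamma$ be the adjacency matrix of the graph. For $x\in\{\pm1\}^k$, let $\operatorname{unc}(x)$ count the uncut edges. Fix a small rational $\kappa\in(0,1)$, to be chosen at the end.

Take the least odd prime $p$ with $d=p+1\ge\max(k,\kappa^{-2})$. Let $\pi$ be the permutation representation of $\mathrm{SL}_2(\mathbb F_p)$ on the $d$ points of the projective line. Let $W$ be the cyclic shift on $\mathbb R^d$. On $\mathbb R^k\otimes\mathbb R^d$, define
$$U_1=I\otimes\pi(g_1),\qquad U_2=I\otimes\pi(g_2),\qquad U_3=\operatorname{diag}(W,W^2,\dots,W^k).$$

Let $V^+$ and $V^-$ be skew-symmetric $5\times5$ block matrices, with blocks of size $kd$. Their only nonzero blocks above the diagonal are
$$V^\pm_{1i}=I\ \ (2\le i\le5),\qquad V^\pm_{2,2+i}=U_i\ \ (1\le i\le3),\qquad V^\pm_{34}=\pm\kappa\,\Gamma\otimes I.$$
With $\Lambda=\operatorname{diag}(I,2I,3I,4I,5I)$, put
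$$K_s=\operatorname{diag}(\Lambda,-\Lambda),\qquad K_a=\operatorname{diag}(V^+,-V^-),\qquad K=K_s+\kappa K_a.$$
The size of $K$ is $n=10kd$, and $\|K\|_{\rm op}\le10$.

Write $\{S,K\}=SK+KS$. For $S=2P-I$ we have $\{S,K\}=2(PKP-QKQ)$. Separating the symmetric and skew-symmetric parts gives
$$4\psi_K(P)=\|\{S,K_s\}\|^2+\kappa^2\|\{S,K_a\}\|^2. \tag{12}$$

For a block-diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_5)$, let $S_D=\left(\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right)$. Direct multiplication gives $\{S_D,K_s\}=0$ and
$$\|\{S_D,K_a\}\|^2=2\sum_{i,j}\|V^+_{ij}D_j-D_iV^-_{ij}\|^2. \tag{13}$$

**From a cut to a projection.** Set every $D_i=\operatorname{diag}(x)\otimes I$. Then $P=(I+S_D)/2$ is a projection of rank $n/2$. Only the blocks $(3,4)$ and $(4,3)$ contribute to the sum in (13), and each contributes $8\kappa^2d\operatorname{unc}(x)$. Hence
$$\psi_K(P)=8\kappa^4d\operatorname{unc}(x). \tag{14}$$

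**From a projection to a cut.** We show that for every projection $P$ there is $x\in\{\pm1\}^k$ with
$$\psi_K(P)\ge8\kappa^4d\big(\operatorname{unc}(x)-O(\sqrt\kappa\,k)\big). \tag{15}$$
Since $\operatorname{unc}(x)\le3k/2$, we may assume that $\psi_K(P)\le12\kappa^4dk$.

The map $S\mapsto\{S,K_s\}$ multiplies each block of $S$ by an integer. This integer vanishes exactly at the block positions occupied by $S_D$. Retaining those blocks of $S=2P-I$ gives a matrix $S_D$ with $\|D_i\|_{\rm op}\le1$. By (12),
$$\|S-S_D\|\lesssim\kappa^2\sqrt n,\qquad \|\{S_D,K_a\}\|\lesssim\kappa\sqrt n. \tag{16}$$
The first two block rows in (13) now give
$$\|D_i-D_1\|\lesssim\kappa\sqrt n\quad(i\le5),\qquad \|U_iD_1-D_1U_i\|\lesssim\kappa\sqrt n\quad(i\le3).$$

Apply (11) to $D_1$, with the group acting by conjugation through $I\otimes\pi$. The action on the projective line is doubly transitive. The group average of $D_1$ therefore has the form
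$$s\otimes(I-\Pi)+s'\otimes\Pi,$$
where $\Pi$ projects onto the constant vectors. Averaging does not increase the operator norm, so $\|s\|_{\rm op},\|s'\|_{\rm op}\le1$. Moreover,
$$\|(s'-s)\otimes\Pi\|\le2\sqrt k\lesssim\kappa\sqrt n.$$
It follows that $\|D_1-s\otimes I\|\lesssim\kappa\sqrt n$.

The matrices $W,\dots,W^k$ have disjoint supports. Thus
$$\|U_3(s\otimes I)-(s\otimes I)U_3\|^2=2d\sum_{i\ne j}s_{ij}^2.$$
Let $y\in[-1,1]^k$ be the diagonal of $s$. We conclude that every $D_i$ is within $O(\kappa\sqrt n)$ of $\operatorname{diag}(y)\otimes I$.

Because $\|S\|^2=n$, this and (16) imply $\|y\|^2\ge(1-O(\kappa))k$. Let $x$ be the sign vector of $y$, with arbitrary signs at zeros. Then
$$\|x-y\|^2\le k-\|y\|^2\lesssim\kappa k.$$
Hence $D_3$ and $D_4$ are within $O(\sqrt{\kappa n})$ of $\operatorname{diag}(x)\otimes I$.

Keep only the blocks $(3,4)$ and $(4,3)$ in (13), and use the first bound in (16). This gives
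$$\|\{S,K_a\}\|\ge\kappa\Big(\sqrt{32d\operatorname{unc}(x)}-O(\sqrt{\kappa n})\Big).$$
Together with (12), this proves (15).

Choose $\kappa$ so that the error term $O(\sqrt\kappa\,k)$ in (15) is at most $\gamma_0k/2$. By (14), the two cases are then separated by at least $4\kappa^4\gamma_0dk$, a fixed multiple of $n$. Replacing $K$ by $K/10$ completes the proof. ∎

### A.4 Proof of Theorem 2.2

We first take $\beta=0$ and allow real data. Let $(K,a)$ be an instance of Lemma 3.2, and let $\varepsilon\in(0,1)$ be a small absolute constant.

**Choice of frequency.** Put $\ell_0=\max(2,\lceil\sqrt\lambda\rceil)$. Set $\ell=\ell_0$ if $T\ge\ell_0/\varepsilon$, and $\ell=T$ otherwise. Then $q=\lfloor T/\ell\rfloor$ satisfies $T-q\ell\le\varepsilon T$, and
$$\min(T,\sqrt\lambda)\le\ell\le\frac{2\max(1,\sqrt\lambda)}\varepsilon.$$
For $\nu=\lambda\mu_1$, these bounds give $\nu\ge\varepsilon^2\rho$ and $1/\nu\ge\rho/\pi^2$. With $\delta=\varepsilon/(1+\nu)$, we obtain
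$$\nu\delta^2\ge\frac{\varepsilon^2}4\min(\nu,1/\nu)\ge\frac{\varepsilon^4}{4\pi^2}\rho. \tag{17}$$

Apply the construction of Section 3.2 with $J=1$ and
$$K_1=\delta K,\qquad \Theta=\tfrac12(\nu-\theta_1)\delta^2(K^\top K+KK^\top).$$
By (6), for projections of any rank,
$$\Psi(P)=\tfrac12\delta^2\big[(\nu+\theta_1)\psi_K(P)+(\nu-\theta_1)\|K\|^2\big]. \tag{18}$$

**Extension to $T$ frames.** Concatenate $q$ copies of $(C_1,\dots,C_\ell)$, alternately forward and reversed. Repeat the last frame in the remaining positions. Define $R$, $Z$ and $\mathcal E$ by the same formulas as before. Identity (5) then holds with $T$ in place of $\ell$.

The differences of $C$ vanish at all junctions. Therefore $\lambda(LC)_t=\nu C_t$ on complete blocks, and $(LC)_t=0$ on the remaining frames. It follows that $\|Z_t\|_{\rm op}\lesssim1$, and so
$$G_r^*\le G(0)\lesssim Tn. \tag{19}$$

For a lower bound on $\min\mathcal E$, discard the smoothing terms outside the blocks. Apply Lemma 3.1 to each block, and its framewise bound to the remaining frames. For an upper bound, reflect and extend the video supplied by that lemma in the same way as $C$. This incurs no cost at the junctions. Since at most $\varepsilon T$ frames remain and $(1+\nu)\delta=\varepsilon$, we obtain, for every $r\le n$,
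$$G_r^*=g-Tr+T\min_{\operatorname{rank}P=r}\Psi(P)+O(\varepsilon\nu\delta^2Tn). \tag{20}$$

By (18), the gap in Lemma 3.2 produces a gap of at least $\frac12\gamma\nu\delta^2n$ in $\Psi$. Fix $\varepsilon$ so that the error in (20) is at most $\frac18\gamma\nu\delta^2Tn$. By (17), there are an efficiently approximable threshold $\tau$ and an absolute $c_0>0$ such that
$$\begin{aligned}
\text{YES:}\quad&G_{n/2}^*\le\tau,\\
\text{NO:}\quad&G_{r'}^*\ge\tau+c_0\rho Tn-T(r'-n/2)\quad\text{for all }r'\le n.
\end{aligned}$$

Suppose an algorithm has the guarantee in the theorem. By (19), its output has value at most $\tau+O(c\rho Tn)$ in the YES case. In the NO case, its value is at least $\tau+(c_0-c/2)\rho Tn$. For a sufficiently small absolute $c$, these values are separated by at least $c_0\rho Tn/2$.

**Integer data and $\lambda_1\ge0$.** For a large integer $\sigma$, compute an integer video $X=Y$ whose entries are within $1$ of those of $\sigma Z$. After rescaling the frames by $\sigma$ and dividing the objective by $\sigma^2$, problem (2) has data $X/\sigma$ and nuclear weight $\beta/\sigma$.

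Comparison with $M=0$ shows that, under any rank bound, a minimizer has norm at most twice that of the data. The rescaled minimum therefore differs from the ideal one by at most $\operatorname{poly}(n,T)(1+\beta)/\sigma$. A polynomially large $\sigma$ preserves the separation and absorbs the additive error allowed to the algorithm. ∎

### A.5 Proof of Theorem 2.3

In this proof, constants may depend on the fixed weights, and $n$ is sufficiently large.

Take a graph on $n$ vertices with independence number $\alpha$. List as $(u_j,v_j)$, $1\le j\le J$, all ordered pairs of equal or adjacent vertices. Then $J\le n^2$. The Motzkin–Straus theorem [15] states that
$$\min_{\|z\|=1}\sum_jz_{u_j}^2z_{v_j}^2=\frac1\alpha. \tag{21}$$

Set $\ell=T=J+1$ and $w=n^{-20}$. Let $K_j$ have the single nonzero entry $w(\nu_j+\theta_j)^{-1/2}$, in position $(u_j,v_j)$. Since $\nu_1\ge4\lambda/T^2$ and $\nu\le4\lambda$, we may take $\delta=O(wn^4)$ in Section 3.2. Choose
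$$\Theta=\begin{cases}
\ \ \sum_j\nu_j(K_j^\top K_j+K_jK_j^\top),&r=1,\\[2pt]
-\sum_j\theta_j(K_j^\top K_j+K_jK_j^\top),&r=n-1.
\end{cases}$$
Both choices satisfy $\|\Theta\|_{\rm op}\le2\nu\delta^2$.

Write $P=zz^\top$ in the first case and $Q=zz^\top$ in the second. By (6), up to an explicit additive constant, $\Psi$ equals
$$\sum_j(\nu_j+\theta_j)(z^\top K_jz)^2=w^2\sum_jz_{u_j}^2z_{v_j}^2.$$
For $\beta=0$, Lemma 3.1 together with (5) and (21) gives
$$G_r^*=\tau+T\Big(\frac{w^2}\alpha+O(n^{17}w^3)\Big)=\tau+Tw^2\Big(\frac1\alpha+O(n^{-3})\Big),$$
where $\tau$ can be approximated efficiently.

Again $\|Z_t\|_{\rm op}\lesssim1$, so $G_r^*\lesssim Tn$. Ratio $1+n^{-44}$ therefore determines $1/\alpha$ to within $O(n^{-3})$. Distinct possible values of $1/\alpha$ differ by at least $n^{-2}$, so this determines $\alpha$, which is NP-hard to compute. The last step of Section A.4 supplies integer data and accommodates any fixed $\lambda_1$. ∎

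### A.6 Proof of Theorem 2.4

We use Theorem 1.2 of Grigoriev and Pasechnik [5]. Let $f$ be an integer polynomial of fixed degree in a fixed number of variables, and let $\mathbf q$ be an integer quadratic map in arbitrarily many variables. One can compute, in polynomial time, algebraic points meeting every connected component of $\{f\circ\mathbf q=0\}$. In particular, one can decide whether this set is empty.

Write (3) in terms of the factors, replacing $\|M_t\|_*$ by $\frac12(\|A_t\|^2+\|B_t\|^2)$. We have
$$\langle A_sB_s^\top,A_tB_t^\top\rangle=\langle A_s^\top A_t,B_s^\top B_t\rangle.$$
The objective is thus a polynomial of degree two in $O(Tr^2)$ quadratic forms. These are the entries of $A_s^\top A_t$ and $B_s^\top B_t$ for $|s-t|\le1$, and one form collecting the terms linear in $M$.

The minimum is at most $y$ exactly when the equation "objective $+\,z^2=y$" has a real solution. For fixed $T$ and $r$, bisection on $y$ and rational approximation of a resulting solution achieve ratio $1$.

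For unbounded $T$, put $h=\lceil4\lambda/\varepsilon\rceil$ and $E=M-\tilde Z$. For each residue $i$ modulo $h$, define $G^{(i)}$ from (3) by making the replacement
$$\|E_t-E_{t-1}\|^2\ \longmapsto\ 2\|E_t\|^2+2\|E_{t-1}\|^2\qquad\text{whenever }t\equiv i\pmod h.$$
Then $G^{(i)}\ge G$. Moreover, $G^{(i)}$ separates into problems on at most $h$ frames, each of the form just solved.

Every smoothing term is replaced for exactly one residue. Hence, for every $M$,
$$\frac1h\sum_iG^{(i)}(M)\le G(M)+\frac{4\lambda}h\|E\|^2\le(1+\varepsilon)G(M).$$
Minimizing each $G^{(i)}$ and returning the best result achieves ratio $1+\varepsilon$. This is the shifting argument of [9, 12]. ∎
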